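# Exact calmness moduli of the optimal value over solvable linear and convex piecewise linear-quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the calmness moduli from above and below of the optimal value function, restricted to solvable problems, at every linear program with finite value. Neither the Slater condition nor boundedness of the optimal set is assumed. The results extend to convex piecewise linear-quadratic programs whose defining function is kept fixed. Under canonical perturbations (cost and right-hand side), the moduli are given by the distances from the origin to the nominal primal and dual optimal sets and by the excesses of these sets over their recession cones. When the matrix is perturbed as well, the restricted value is calm if and only if it is continuous at the nominal problem. This occurs exactly when both optimal sets are bounded, or when the primal or the dual objective is constant on a bounded feasible set. We give an exact formula, in terms of the nominal data, for each one-sided modulus that is finite. Vector norms are arbitrary, the matrix norm must be compatible with them, and the sizes of the three data blocks are combined by a monotone norm.

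**Keywords.** Calmness, optimal value, linear programming, piecewise linear-quadratic programming, full perturbations

**Mathematics Subject Classification:** 90C31, 49J53, 90C05, 90C20

## 1 Introduction

Our basic model is the perturbed linear program

$$\begin{array}{lll}\pi: & \text{minimize} & (\bar c+\gamma)'x\\ & \text{subject to} & (\bar A+E)x\le \bar b+\beta ,\end{array}\tag{1}$$

where $x\in\mathbb R^n$, the prime denotes transposition, and $(\bar c,\bar b,\bar A)$ are the nominal data. The parameter is $\pi=(\gamma,\beta,E)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^{m\times n}$, and the nominal problem is $\pi=0$. Perturbations with $E=0$ are called *canonical*, and unrestricted ones are called *full*.

We study (1) as a member of a class that is closed under duality, namely

$$\pi:\quad \text{minimize }\ \gamma'x+f(x,\beta-Ex),\qquad x\in\mathbb R^n. \tag{2}$$

Here $f:\mathbb R^n\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is a fixed proper convex function which is *piecewise linear-quadratic* (PLQ). That is, its domain $D$ is a finite union of polyhedra, on each of which $f$ is a polynomial of degree at most two. Problem (1) corresponds to

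$$f(x,w)=\bar c'x\ \text{ if }\bar Ax\le\bar b+w,\qquad f(x,w)=+\infty\ \text{ otherwise}. \tag{3}$$

Model (2) also accommodates equality constraints, unperturbed linear constraints, and a fixed convex quadratic term in the objective.

Let $\vartheta(\pi)$ be the optimal value of (2). Throughout the paper, $\bar\vartheta:=\vartheta(0)$ is assumed to be finite. We write $\vartheta^R$ for the restriction of $\vartheta$ to the set $\Pi_s$ of *solvable* problems, those whose value is finite (and then attained). Its *calmness moduli from above and below* at the nominal problem are

$$\overline{\rm clm}\,\vartheta^R(0)=\limsup_{\pi\to0,\ \pi\in\Pi_s}\frac{\vartheta(\pi)-\bar\vartheta}{\|\pi\|},\qquad \underline{\rm clm}\,\vartheta^R(0)=\limsup_{\pi\to0,\ \pi\in\Pi_s}\frac{\bar\vartheta-\vartheta(\pi)}{\|\pi\|}.$$

We allow $\pi=0$, with $0/0:=0$, so both are nonnegative. Their maximum is the *calmness modulus* ${\rm clm}\,\vartheta^R(0)$. Calmness (from above, from below) means that the corresponding modulus is finite. The further restriction of $\vartheta^R$ to canonical perturbations is denoted by $\vartheta_0^R$. The admissible norms are described in Section 2.

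The starting point of this work is the paper of Gisbert, Cánovas, Parra and Toledo [4], which treats (1) under canonical perturbations, with $\|\pi\|=\max\{\|\gamma\|_*,\|\beta\|_\infty\}$. They bound both one-sided moduli in terms of the nominal data. Their bound on the modulus from above is exact under the Slater condition, and their bound on the modulus from below is exact when the optimal set is bounded. Under both hypotheses they obtain ${\rm clm}\,\vartheta_0^R(0)$ [4, Theorem 8]. Their Examples 1 and 2 show that either bound can be strict otherwise.

We improve that theorem in two ways, both for the general model (2).

* Theorem 1 gives both moduli under canonical perturbations, with neither hypothesis.
* Theorems 2 and 3 give both moduli under full perturbations, and identify exactly when they are infinite. Theorem 4 deduces a characterization of the calmness and of the continuity of $\vartheta^R$ at the nominal problem.

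Let us place these results in the literature. The sequels [5] and [2] of [4] concern the *Lipschitz* modulus of the optimal value with a fixed matrix. That modulus compares two perturbed problems and in general only bounds the calmness modulus from above. Calmness of the optimal *set* under full perturbations is studied in [3].

For the optimal value under full perturbations, the classical theory assumes that the primal and dual optimal sets are bounded. This is the case in which all nearby linear programs are solvable [11]. Directional derivatives are then given by the minimax formula of Mills [8] and Williams [14], and Renegar [10] gives bounds through distances to infeasibility. Hladík [6] studies the worst-case derivative of the value under interval perturbations. He obtains a closed formula for nondegenerate problems, which already contains the expression $s+t+st$ used below. For degenerate regular problems he gives an upper bound and proves NP-hardness.

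Outside the regular case, sufficient conditions for continuity are reviewed in [13], and jumps of the value are familiar from singularly perturbed linear programming [1]. To our knowledge, exact calmness moduli valid at every solvable problem have not been given before. For linear programs with both optimal sets bounded, our formulae can also be deduced from the minimax formula. Subsection 5.1 shows that this formula can give the wrong modulus otherwise.

Section 2 gathers the notation and the tools. Sections 3 and 4 treat canonical and full perturbations, respectively. Section 5 specializes the results to (1) and compares them with the theory of marginal values.

## 2 Preliminaries

For a nonempty polyhedron $Z$, we denote its recession cone by $Z_\infty$, its boundary by ${\rm bd}\,Z$, and its normal cone at $z$ by $N_Z(z)$. For a cone $C$ we put $C^+:=\{v\mid v'z\ge0\ \text{for all } z\in C\}$.

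The primal variable $x\in\mathbb R^n$ and the dual variable $\lambda\in\mathbb R^m$ are measured by two arbitrary norms, both written $\|\cdot\|$, with associated distances $d$. The vectors $\gamma$ and $\beta$ are measured by the respective dual norms $\|\cdot\|_*$. The matrix norm is assumed to be *compatible*, in the sense that

$$|\lambda'Ex|\le\|E\|\|x\|\|\lambda\|\quad\text{and}\quad \|vu'\|=\|v\|_*\|u\|_*$$

for all $E$, all $x,u\in\mathbb R^n$ and all $\lambda,v\in\mathbb R^m$. The operator norm $\max\{\lambda'Ex\mid\|x\|\le1,\ \|\lambda\|\le1\}$ is compatible, and so is the Frobenius norm in the Euclidean case. Finally,

$$\|\pi\|:=\mathcal N(\|\gamma\|_*,\|\beta\|_*,\|E\|),$$

where $\mathcal N$ is a norm on $\mathbb R^3$ that is nondecreasing in each variable on $\mathbb R^3_+$. For $s,t\ge0$ define

$$\Phi(s,t):=\max\{ps+qt+\alpha st\mid p,q,\alpha\ge0,\ \mathcal N(p,q,\alpha)\le1\}, \tag{4}$$

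and let $\Phi_0(s,t)$ be the same maximum with $\alpha=0$. Both functions are continuous and nondecreasing in each variable. Moreover,

$$\|\gamma\|_*s+\|\beta\|_*t+\|E\|st\le\|\pi\|\,\Phi(s,t), \tag{5}$$

and $\Phi_0$ may replace $\Phi$ here when $E=0$.

If $\mathcal N$ is the maximum norm, then $\Phi_0(s,t)=s+t$ and $\Phi(s,t)=s+t+st$. This choice, with $\|\lambda\|=\|\lambda\|_1$, gives the norms of [4]. If $\mathcal N$ is Euclidean, then $\Phi(s,t)=(s^2+t^2+s^2t^2)^{1/2}$.

We use Hoffman's error bound [7]: for every matrix $B$ there is a constant $H$ such that $d(z,\{y\mid By\le e\})\le H\|(Bz-e)_+\|$ for all $z$ and all $e$ for which the system is consistent.

### 2.1 Three sizes of a polyhedron

For a nonempty polyhedron $Z$, put

$$\delta(Z):=d(0,Z),\qquad \rho(Z):=\sup_{z\in Z}d(z,Z_\infty),$$

and, if $Z$ is unbounded,

$$\sigma(Z):=\sup_{\mu\in Z_\infty\setminus\{0\}}\delta(Z+\mathbb R\mu).$$

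Write $Z={\rm conv}\,V+Z_\infty$ with $V$ finite. The function $d(\cdot,Z_\infty)$ is convex and does not increase along $Z_\infty$, so $\rho(Z)=\max_{z\in V}d(z,Z_\infty)$. For bounded $Z$ this is $\max_{z\in Z}\|z\|$.

**Lemma 1** *Let $Z$ be a nonempty polyhedron and $C:=(Z_\infty)^+$.*

*(i) $\delta(Z)=\max\{\inf_{z\in Z}v'z\mid\|v\|_*\le1\}$, and every maximizer belongs to $C$.*

*(ii) For every point $z$ of the space, $d(z,Z_\infty)=\max\{-v'z\mid v\in C,\ \|v\|_*\le1\}$. If $d(z,Z_\infty)<\|z\|$, every maximizer belongs to ${\rm bd}\,C$.*

*(iii) If $Z$ is unbounded and the nonzero vectors $\mu_1,\dots,\mu_k$ generate $Z_\infty$, then*

$$\sigma(Z)=\max_j\delta(Z+\mathbb R\mu_j)=\max\Big\{\min_{z\in Z}v'z\ \Big|\ v\in{\rm bd}\,C,\ \|v\|_*\le1\Big\}.$$

**Proof.** Statement (i) is the usual minimum norm duality, obtained by separating $Z$ from the open ball of radius $\delta(Z)$. The infimum is $-\infty$ when $v\notin C$.

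The formula in (ii) is (i) applied to $Z_\infty-z$. A maximizer in the interior of $C$ is a local, hence global, maximizer of $v\mapsto-v'z$ on the dual unit ball. In that case the maximum equals $\|z\|$.

For (iii), take $\mu\in Z_\infty\setminus\{0\}$ and apply (i) to $Z+\mathbb R\mu$. This gives

$$\delta(Z+\mathbb R\mu)=\max\Big\{\min_{z\in Z}v'z\ \Big|\ v\in C\cap\mu^\perp,\ \|v\|_*\le1\Big\}.$$

Each set $C\cap\mu^\perp$ lies in ${\rm bd}\,C$. Conversely, $C=\{v\mid v'\mu_j\ge0\text{ for all }j\}$, so the sets $C\cap\mu_j^\perp$ cover ${\rm bd}\,C$. ■

### 2.2 Duality and sequences of optimal pairs

We follow the conjugate duality scheme of [12, Chapter 11]. Define

$$f^\sharp(\lambda,u):=\sup_{x,w}\{-u'x-\lambda'w-f(x,w)\},$$

and write the dual of (2) as the minimization problem

$$\text{minimize }\ \beta'\lambda+f^\sharp(\lambda,\gamma+E'\lambda),\qquad\lambda\in\mathbb R^m. \tag{6}$$

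By the definition of $f^\sharp$, the sum of the objectives of (2) and (6) is always nonnegative (weak duality). We need the following standard properties of a proper convex PLQ function.

**(P1)** $D$ is a polyhedron and $f$ is continuous on $D$. For $z\in D$, the subdifferential $\partial f(z)$ is a nonempty polyhedron, with recession cone $N_D(z)$ and with the directional derivative $f'(z;\cdot)$ as support function. If $f'(z;h)$ is finite, then $f(z+th)=f(z)+tf'(z;h)+O(t^2)$ as $t\downarrow0$. See [12, Proposition 10.21].

**(P2)** $f^\sharp$ is proper, convex and PLQ, and $(f^\sharp)^\sharp=f$. The graph of $\partial f$ is a finite union of polyhedra. See [12, Theorem 11.14 and Proposition 12.30].

**(P3)** If (2) or (6) has finite value, then both have optimal solutions and their values add up to zero. This is [12, Theorem 11.42] applied to $(x,z)\mapsto\gamma'x+f(x,\beta-Ex+z)$.

Consequently, $\pi$ is solvable whenever (2) and (6) are both feasible. Furthermore, $(x,\lambda)$ is a pair of optimal solutions of (2) and (6) if and only if

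$$-(\gamma+E'\lambda,\ \lambda)\in\partial f(x,\ \beta-Ex). \tag{7}$$

Let $X$ and $Y$ be the optimal sets of (2) and (6) at $\pi=0$. They are sections of subdifferentials of $f^\sharp$ and $f$, up to sign, and hence nonempty polyhedra. Since $\lambda\in Y$ means $f^\sharp(\lambda,0)\le-\bar\vartheta$, we have

$$\begin{aligned}Y&=\{\lambda\mid f(x,w)\ge\bar\vartheta-\lambda'w\ \text{ for all }(x,w)\in D\},\\ Y_\infty&=\{\mu\mid\mu'w\ge0\ \text{ for all }(x,w)\in D\}.\end{aligned} \tag{8}$$

We put $K:=(Y_\infty)^+$. By (8), $(x,w)\in D$ implies $w\in K$.

**Remark 1** Problem (6) has the form (2), with function $f^\sharp$ and parameter $(\beta,\gamma,-E')$. Passing to it changes the sign of $\vartheta^R$, exchanges $X$ and $Y$, and exchanges the two arguments of $\Phi$ and of $\Phi_0$. Every result on the modulus from above therefore yields one on the modulus from below.

**Lemma 2** *Let $\bar x\in X$ and $w\in K$. There exists $y\in\mathbb R^n$ such that*

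$$f(\bar x+ty,tw)=\bar\vartheta-t\min_{\lambda\in Y}w'\lambda+O(t^2)\quad\text{as }t\downarrow0.$$

*In particular, $(\bar x+ty,tw)\in D$ for small $t>0$.*

**Proof.** The function $h:=f'((\bar x,0);\cdot)$ is proper, convex and polyhedral. By (P1) and (7), $h^\sharp(\cdot,0)$ equals $0$ on $Y$ and $+\infty$ elsewhere. Apply (P3) to $h$ with parameter $(0,w,0)$. The dual value $\min_{\lambda\in Y}w'\lambda$ is finite because $w\in K$. Hence $h(y,w)=-\min_{\lambda\in Y}w'\lambda$ for some $y$, and (P1) gives the expansion. ■

**Lemma 3** *Let $\pi_r=(\gamma_r,\beta_r,E_r)\to0$ be solvable problems with $\vartheta(\pi_r)\ge\bar\vartheta$. Let $(x_r,\lambda_r)$ be optimal pairs, and put*

$$w_r:=\beta_r-E_rx_r,\qquad u_r:=\gamma_r+E_r'\lambda_r.$$

*(i) $\vartheta(\pi_r)-\bar\vartheta\le u_r'\bar x-\beta_r'\lambda_r$ for every $\bar x\in X$. Consequently, $\vartheta(\pi_r)-\bar\vartheta\le\|\pi_r\|\,\Phi(\delta(X),\|\lambda_r\|)$.*

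*(ii) Every cluster point of $\{\lambda_r\}$ belongs to $Y$.*

*(iii) If $\{\lambda_r\}$ is unbounded, then so is $Y$. If, in addition, $\{x_r\}$ is bounded, then $w_r\in{\rm bd}\,K$ for infinitely many $r$.*

**Proof.** By (P3), for all $(x,w)\in D$,

$$\bar\vartheta\le\vartheta(\pi_r)=-\beta_r'\lambda_r-f^\sharp(\lambda_r,u_r)\le f(x,w)+u_r'x+\lambda_r'(w-\beta_r). \tag{9}$$

Taking $(x,w)=(\bar x,0)$ gives the first inequality in (i). The second follows from (5), with $\bar x$ of minimum norm. Statement (ii) follows from (8) on passing to the limit in (9).

For (iii), pass to a subsequence with $\|\lambda_r\|\to\infty$ and $\lambda_r/\|\lambda_r\|\to\mu\neq0$. Then $u_r/\|\lambda_r\|\to0$. Dividing (9) by $\|\lambda_r\|$ and taking limits gives $\mu'w\ge0$ on $D$. Thus $\mu\in Y_\infty$.

Now let $\{x_r\}$ be bounded. By (7) and (P2), we may assume that all the points $(x_r,w_r,-u_r,-\lambda_r)$ lie in one polyhedron $G$ contained in the graph of $\partial f$. Dividing them by $\|\lambda_r\|$ shows that $(0,0,0,-\mu)\in G_\infty$. Hence $(0,-\mu)$ is a recession direction of $\partial f(x_r,w_r)$, so it belongs to $N_D(x_r,w_r)$. Testing at $(\bar x,0)\in D$ gives $\mu'w_r\le0$. Since $w_r\in K$, we conclude that $w_r\in K\cap\mu^\perp\subset{\rm bd}\,K$. ■

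## 3 Calmness moduli under canonical perturbations

We begin with a lower bound that serves in both frameworks. As in [4, Theorem 5], the cost is perturbed along a functional that supports $X$ at a point of minimum norm. The matrix perturbation has rank one, as is usual in the study of the distance to infeasibility (see [9]). Second-order corrections keep the perturbed problem solvable.

**Proposition 1** *One has*

$$\overline{\rm clm}\,\vartheta^R(0)\ge\Phi(\delta(X),\rho(Y))\quad\text{and}\quad\overline{\rm clm}\,\vartheta_0^R(0)\ge\Phi_0(\delta(X),\rho(Y)).$$

**Proof.** Write $\delta:=\delta(X)$ and $\rho:=\rho(Y)$. By Lemma 1 there are $\bar x\in X$, $\bar\lambda\in Y$, $u\in(X_\infty)^+$ and $v\in K$, with $\|u\|_*\le1$ and $\|v\|_*\le1$, such that

$$u'\bar x=\min_{x\in X}u'x=\delta,\qquad -v'\bar\lambda=\rho.$$

Let $(p,q,\alpha)$ attain $\Phi(\delta,\rho)$ in (4), and set

$$\gamma:=pu,\qquad\beta:=qv,\qquad E:=-\alpha vu'. \tag{10}$$

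Then $\|(\gamma,\beta,E)\|\le1$, and

$$w:=\beta-E\bar x=(q+\alpha\delta)v\in K,\qquad \tilde u:=\gamma+E'\bar\lambda=(p+\alpha\rho)u\in(X_\infty)^+.$$

Lemma 2, applied to $f$ and to $f^\sharp$, provides $y$ and $\eta$ such that, for small $t>0$,

$$(\bar x+ty,tw)\in D,\qquad f^\sharp(\bar\lambda+t\eta,t\tilde u)=-\bar\vartheta-t(p+\alpha\rho)\delta+O(t^2).$$

Define

$$\pi_t=(\gamma_t,\beta_t,E_t):=(t\gamma-t^2E'\eta,\ \ t\beta+t^2Ey,\ \ tE).$$

Then $\|\pi_t\|\le t+O(t^2)$, and

$$\beta_t-E_t(\bar x+ty)=tw,\qquad\gamma_t+E_t'(\bar\lambda+t\eta)=t\tilde u.$$

So $\pi_t$ and its dual are feasible, and $\pi_t$ is solvable. By weak duality,

$$\vartheta(\pi_t)\ge-\beta_t'(\bar\lambda+t\eta)-f^\sharp(\bar\lambda+t\eta,t\tilde u)=\bar\vartheta+t(p\delta+q\rho+\alpha\delta\rho)+O(t^2).$$

This proves the first inequality if $\Phi(\delta,\rho)>0$, and otherwise there is nothing to prove. For the second, choose $(p,q,0)$ attaining $\Phi_0(\delta,\rho)$, so that $E_t=0$. ■

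**Theorem 1** *Let $f$ be proper, convex and PLQ, with $\bar\vartheta$ finite. For the norms of Section 2,*

$$\overline{\rm clm}\,\vartheta_0^R(0)=\Phi_0(\delta(X),\rho(Y)),\qquad\underline{\rm clm}\,\vartheta_0^R(0)=\Phi_0(\rho(X),\delta(Y)).$$

**Proof.** By Remark 1 and Proposition 1, it suffices to prove "$\le$" in the first formula. We may assume that the modulus is positive. Take solvable problems $\pi_r=(\gamma_r,\beta_r,0)\to0$, with $\vartheta(\pi_r)>\bar\vartheta$, whose difference quotients tend to the modulus.

By (7) and (P2), after passing to a subsequence there is a polyhedron $G$ in the graph of $\partial f$ such that each system

$$(x,\beta_r,-\gamma_r,-\lambda)\in G$$

has a solution $(x,\lambda)$. These linear systems have a common matrix and bounded right-hand sides. By Hoffman's bound they have a bounded sequence of solutions $(x_r,\lambda_r)$, and these are optimal pairs. By Lemma 3(ii), we may assume that $\lambda_r\to\lambda\in Y$.

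Since $(x_r,\beta_r)\in D$, we have $\beta_r\in K$. Lemmas 3(i) and 1(ii) then give

$$\vartheta(\pi_r)-\bar\vartheta\le\|\gamma_r\|_*\delta(X)+\|\beta_r\|_*d(\lambda_r,Y_\infty)\le\|\pi_r\|\,\Phi_0(\delta(X),d(\lambda_r,Y_\infty)).$$

Finally, $d(\lambda_r,Y_\infty)\to d(\lambda,Y_\infty)\le\rho(Y)$. ■

**Remark 2** The proofs of Proposition 1 and Theorem 1 remain valid if $\gamma$ or $\beta$ is also held at zero, with $p=0$ or $q=0$ in the definition of $\Phi_0$. In particular, under right-hand side perturbations measured by $\|\beta\|_*$, the moduli from above and below are $\rho(Y)$ and $\delta(Y)$. For (1) and the supremum norm, the second value was obtained in [4, Theorem 4].

**Example 1** We revisit, with the norms used there, the two problems for which the bounds of [4] can be strict.

The first minimizes $x\in\mathbb R$ subject to $-x\le0$, $-2x\le0$ and $\theta x\le0$, where $\theta>0$. Here $X=\{0\}$, the extreme points of $Y$ are $(1,0,0)'$ and $(0,\frac12,0)'$, and $Y_\infty=\{\mu\ge0\mid\mu_1+2\mu_2=\theta\mu_3\}$. The $\ell_1$-distances from these points to $Y_\infty$ are $\min\{1,1/\theta\}$ and $\min\{\frac12,1/\theta\}$. So the modulus from above is $\min\{1,1/\theta\}$.

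The second minimizes $x_2$ subject to $x_1\le-1$ and $-x_2\le1$ in the Euclidean plane. Here $X=(-\infty,-1]\times\{-1\}$ and $Y=\{(0,1)'\}$. So the modulus from below is $\rho(X)+\delta(Y)=2$.

Both values agree with the direct calculations in [4].

**Remark 3** Convexity of $f$ alone is not enough for Theorem 1. Let $f(x,w)=|w_1|^3/w_2$ on $D=\{(0,w)\mid w_2\ge w_1^2\}$, with $f(0,0)=0$. This function is convex and is continuous on its closed domain. We have $X=\{0\}$. Testing (8) at $w=(0,t)$ and $w=(\pm t,t^{3/2})$ gives $Y=\{0\}\times\mathbb R_+$. Thus $\delta(X)=\rho(Y)=0$, although the perturbation $\beta=(t,t^2)'$ raises the value by $t$.

## 4 Calmness moduli under full perturbations

When $Y$ is unbounded, arbitrarily small perturbations of the matrix and the right-hand side can make any feasible point optimal. We need this fact at certain perturbed problems as well as at the nominal one.

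**Lemma 4** *Let $\mu\in Y_\infty\setminus\{0\}$, and let $\pi=(\gamma,\beta,E)$ satisfy $\mu'\beta=0$ and $E'\mu=0$. If $(x,\beta-Ex)\in D$, there are solvable problems $\pi_k\to\pi$ with*

$$\vartheta(\pi_k)=\gamma'x+f(x,\beta-Ex).$$

**Proof.** Put $w:=\beta-Ex$ and choose $-(u,\lambda)\in\partial f(x,w)$. Since $\mu'w=0$, (8) gives $(0,-\mu)\in N_D(x,w)$. Hence $-(u,\lambda_k)\in\partial f(x,w)$ for $\lambda_k:=\lambda+k\mu$, $k\in\mathbb N$. For large $k$ define

$$G_k:=\frac{\lambda_k\,(u-\gamma-E'\lambda)'}{\lambda_k'\lambda_k},\qquad\pi_k:=(\gamma,\ \beta+G_kx,\ E+G_k).$$

As $\|\lambda_k\|\to\infty$, we have $G_k\to0$. Moreover,

$$\beta+G_kx-(E+G_k)x=w,\qquad\gamma+(E+G_k)'\lambda_k=u.$$

By (7), $x$ is optimal for $\pi_k$, with the stated value. ■

Let $F:=\{x\mid(x,0)\in D\}$ be the nominal feasible set. We call the nominal problem *flat* if $F$ is bounded and $F=X$. This includes every problem with a single feasible point. Flatness of the nominal dual is defined in the same way from $f^\sharp$.

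For a flat problem, an *affine model* of $f$ is a finite family $\{\ell_i\}_{i\in I}$ of affine functions on $\mathbb R^n\times\mathbb R^m$ with two properties. First, for some $M\ge0$,

$$0\le f(x,w)-\max_{i\in I}\ell_i(x,w)\le M\|w\|_*^2, \tag{11}$$

where the left inequality holds on all of $D$ and the right one holds for $(x,w)\in D$ with $w$ small enough. Second, each set

$$X_i:=\{x\in X\mid\ell_i(x,0)=\bar\vartheta\}$$

is nonempty. For (3), the single function $\bar c'x$ is an affine model.

**Lemma 5** *If the nominal problem is flat, then $f$ has an affine model.*

**Proof.** Write $D$ as a finite union of polyhedra $D_j$, with $f$ equal to a polynomial $g_j$ of degree at most two on $D_j$. The pieces of the same dimension as $D$ cover a closed dense subset of $D$, so the other pieces can be discarded. Each remaining $g_j$ is convex on the affine hull ${\rm aff}\,D$.

Let $S_j:=\{x\mid(x,0)\in D_j\}$ and $I:=\{j\mid S_j\ne\emptyset\}$. Projections of polyhedra are closed. Hence every $(x,w)\in D$ with $w$ small enough lies in some $D_i$ with $i\in I$.

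For $i\in I$, choose $z_i\in S_i\times\{0\}$ and let $\ell_i$ be the linearization of $g_i$ at $z_i$. Since $F=X$, we have $\ell_i(z_i)=\bar\vartheta$, so $X_i\neq\emptyset$. By convexity of $f$, the linearization of $g_i$ at any relative interior point of $D_i$ minorizes $f$ on $D$. Letting that point tend to $z_i$ gives $\ell_i\le f$ on $D$.

The difference $g_i(z)-\ell_i(z)$ is a quadratic form in $z-z_i$, positive semidefinite on ${\rm aff}\,D-z_i$. It vanishes on $S_i\times\{0\}$, because $g_i$ is constant on this convex set containing $z_i$. Its square root is a seminorm of $z-z_i$, so on $D_i$ the difference is at most a constant times the squared distance from $z$ to $S_i\times\{0\}$. By Hoffman's bound, this distance is at most a constant times $\|w\|_*$ for $z=(x,w)\in D_i$. This proves (11). ■

Given an affine model, let $f_i$ equal $-\ell_i$ on $D$ and $+\infty$ elsewhere. The nominal problem of $f_i$ has value $-\bar\vartheta$ and optimal set $X_i$. By (8), its dual optimal set is

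$$Y_i:=\{\nu\mid\ell_i(x,w)\le\bar\vartheta+\nu'w\ \text{ for all }(x,w)\in D\}. \tag{12}$$

Thus $Y_i$ is a nonempty polyhedron. Since $f_i$ and $f$ have the same domain, (8) also gives $(Y_i)_\infty=Y_\infty$.

**Theorem 2** *Let $f$ be proper, convex and PLQ, with $\bar\vartheta$ finite, and consider the norms of Section 2.*

*(i) If $Y$ is bounded, then $\overline{\rm clm}\,\vartheta^R(0)=\Phi(\delta(X),\rho(Y))$.*

*(ii) If $Y$ is unbounded and the nominal problem is flat, then, for any affine model of $f$,*

$$\overline{\rm clm}\,\vartheta^R(0)=\max\Big\{\Phi(\delta(X),\rho(Y)),\ \max_{i\in I}\Phi(\rho(X_i),\sigma(Y_i))\Big\}. \tag{13}$$

*(iii) If $Y$ is unbounded and the nominal problem is not flat, then $\vartheta^R$ is not upper semicontinuous at $0$, and $\overline{\rm clm}\,\vartheta^R(0)=+\infty$.*

**Proof.** Write $L:=\overline{\rm clm}\,\vartheta^R(0)$.

*Step 1: statement (iii).* If there is $x\in F\setminus X$, Lemma 4 with $\pi=0$ gives solvable problems tending to $0$ with the constant value $f(x,0)>\bar\vartheta$.

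Otherwise $F=X$ is unbounded. Take $\bar x\in X$ and $e\in X_\infty\setminus\{0\}$. For each $r\in\mathbb N$, apply Lemma 4 to $\pi=(e/r,0,0)$ and $x=\bar x+re$. We obtain a solvable problem within distance $1/r$ of $(e/r,0,0)$, with value $\bar\vartheta+e'\bar x/r+e'e$. These problems tend to $0$, while their values tend to $\bar\vartheta+e'e>\bar\vartheta$.

*Step 2: lower bounds in (i) and (ii).* In view of Proposition 1, it remains to show in case (ii) that $L\ge\Phi(\rho,\sigma)$, where $i\in I$, $\rho:=\rho(X_i)$ and $\sigma:=\sigma(Y_i)$. We may assume $\Phi(\rho,\sigma)>0$.

As $X_i$ is bounded, there are $\bar x\in X_i$ and $u$ with $\|u\|_*\le1$ and $u'\bar x=\rho$. By Lemma 1(iii), there is $v\in{\rm bd}\,K$ with $\|v\|_*\le1$ and $\min_{\nu\in Y_i}v'\nu=\sigma$. Choose $\mu\in Y_\infty\setminus\{0\}$ with $\mu'v=0$.

Let $(p,q,\alpha)$ attain $\Phi(\rho,\sigma)$, and define $(\gamma,\beta,E)$ by (10). Then $w:=\beta-E\bar x=(q+\alpha\rho)v\in K$. Lemma 2, applied to $f_i$, gives $y$ such that for small $t>0$

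$$(\bar x+ty,tw)\in D,\qquad\ell_i(\bar x+ty,tw)=\bar\vartheta+t(q+\alpha\rho)\sigma+O(t^2).$$

The point $\bar x+ty$ is feasible for $\pi_t:=(t\gamma,\ t\beta+t^2Ey,\ tE)$. Since $f\ge\ell_i$, its objective value is at least

$$tp\rho+\bar\vartheta+t(q+\alpha\rho)\sigma+O(t^2)=\bar\vartheta+t\,\Phi(\rho,\sigma)+O(t^2).$$

Because $\mu'v=0$, Lemma 4 applies to $\pi_t$. It shows that this objective value is the optimal value of a solvable problem within distance $t^2$ of $\pi_t$. That problem has norm at most $t+O(t^2)$, so $L\ge\Phi(\rho,\sigma)$.

*Step 3: upper bound in (i).* For the upper bounds we may assume $L>0$. Take solvable $\pi_r\to0$ with $\vartheta(\pi_r)>\bar\vartheta$ and

$$\frac{\vartheta(\pi_r)-\bar\vartheta}{\varepsilon_r}\to L,\qquad\varepsilon_r:=\|\pi_r\|.$$

We use the notation of Lemma 3 and pass to subsequences without relabeling.

If $Y$ is bounded, parts (ii) and (iii) of Lemma 3 allow us to assume $\lambda_r\to\lambda\in Y$. Part (i) then gives $L\le\Phi(\delta(X),\|\lambda\|)\le\Phi(\delta(X),\rho(Y))$.

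*Step 4: upper bound in (ii).* Take a sequence as in Step 3. Then $\{x_r\}$ is bounded. Otherwise a subsequence of $(x_r,w_r)/\|x_r\|$ would converge to some $(e,0)\in D_\infty$ with $e\neq0$, contradicting the boundedness of $F$. Therefore

$$\|w_r\|_*\le\|\beta_r\|_*+\|E_r\|\|x_r\|=O(\varepsilon_r), \tag{14}$$

and we may assume $x_r\to\hat x\in F=X$.

By (11), $\hat x$ belongs to some $X_i$. Put

$$\hat\sigma:=\max\{\sigma(Y_i)\mid i\in I,\ \hat x\in X_i\}.$$

Near $(\hat x,0)$, the maximum in (11) is attained only at indices $i$ with $\hat x\in X_i$. For $(x,w)\in D$ with $w\in{\rm bd}\,K$, formula (12) and Lemma 1(iii) give $\ell_i(x,w)-\bar\vartheta\le\sigma(Y_i)\|w\|_*$. Hence

$$f(x,w)-\bar\vartheta\le\hat\sigma\|w\|_*+M\|w\|_*^2\quad\text{for }(x,w)\in D\text{ near }(\hat x,0)\text{ with }w\in{\rm bd}\,K. \tag{15}$$

We claim that either $L\le\Phi(\delta(X),\rho(Y))$ or, along a subsequence,

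$$f(x_r,w_r)-\bar\vartheta\le\hat\sigma\|w_r\|_*+o(\varepsilon_r). \tag{16}$$

If $\{\lambda_r\}$ is unbounded, (16) follows from Lemma 3(iii), (14) and (15). Otherwise we may assume $\lambda_r\to\lambda\in Y$. Put $\tau:=d(\lambda,Y_\infty)$ and distinguish two cases.

Case 1: $\tau=\|\lambda\|$. Then $\|\lambda\|\le\rho(Y)$, and Lemma 3(i) gives $L\le\Phi(\delta(X),\rho(Y))$.

Case 2: $\tau<\|\lambda\|$. By Lemma 1(ii), $\tau=-v'\lambda$ for some $v\in{\rm bd}\,K$ with $\|v\|_*\le1$. Lemma 2 provides $y$ with $(\hat x+ty,tv)\in D$ for small $t>0$. By (8) and (15),

$$t\tau\le f(\hat x+ty,tv)-\bar\vartheta\le t\hat\sigma+Mt^2,$$

so $\tau\le\hat\sigma$. Next, evaluate the subgradient inequality for $-(u_r,\lambda_r)\in\partial f(x_r,w_r)$ at $(\hat x,0)$. Since $u_r$ and $w_r$ are $O(\varepsilon_r)$, this gives

$$f(x_r,w_r)-\bar\vartheta\le u_r'(\hat x-x_r)-\lambda_r'w_r=-\lambda'w_r+o(\varepsilon_r).$$

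As $w_r\in K$, Lemma 1(ii) yields $-\lambda'w_r\le\tau\|w_r\|_*\le\hat\sigma\|w_r\|_*$. Thus (16) holds, and the claim is proved.

Finally, suppose that (16) holds. Since $\vartheta(\pi_r)=\gamma_r'x_r+f(x_r,w_r)$, inequalities (14) and (5) give

$$\vartheta(\pi_r)-\bar\vartheta\le\varepsilon_r\Phi(\|x_r\|,\hat\sigma)+o(\varepsilon_r).$$

So $L\le\Phi(\|\hat x\|,\hat\sigma)\le\Phi(\rho(X_i),\sigma(Y_i))$, where $i$ attains the maximum defining $\hat\sigma$. This proves (13). ■

If the nominal dual is flat, Lemma 5 provides an affine model of $f^\sharp$, indexed by a finite set $J$. Let $Y_j^\sharp\subset Y$ and $X_j^\sharp\subset\mathbb R^n$ be the sets that play the roles of $X_i$ and $Y_i$, respectively, for such a model.

**Theorem 3** *Under the assumptions of Theorem 2, the following hold.*

*(i) If $X$ is bounded, then $\underline{\rm clm}\,\vartheta^R(0)=\Phi(\rho(X),\delta(Y))$.*

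*(ii) If $X$ is unbounded and the nominal dual is flat, then*

$$\underline{\rm clm}\,\vartheta^R(0)=\max\Big\{\Phi(\rho(X),\delta(Y)),\ \max_{j\in J}\Phi(\sigma(X_j^\sharp),\rho(Y_j^\sharp))\Big\}.$$

*(iii) If $X$ is unbounded and the nominal dual is not flat, then $\vartheta^R$ is not lower semicontinuous at $0$, and $\underline{\rm clm}\,\vartheta^R(0)=+\infty$.*

**Proof.** Apply Theorem 2 to $f^\sharp$ and use Remark 1. ■

## 5 Conclusions

For the linear program (1), $f^\sharp(\lambda,u)$ equals $\bar b'\lambda$ if $\lambda\ge0$ and $\bar A'\lambda=-\bar c-u$, and $+\infty$ otherwise. The nominal optimal sets are

$$X=\{x\mid\bar Ax\le\bar b,\ \bar c'x=\bar\vartheta\},\qquad Y=\{\lambda\ge0\mid\bar A'\lambda=-\bar c,\ \bar b'\lambda=-\bar\vartheta\},$$

and $Y$ is bounded exactly when the Slater condition holds.

In the flat cases the affine models consist of a single function, $\bar c'x$ or $\bar b'\lambda$. Then $X_1=X$ and $Y_1^\sharp=Y$, while $Y_1$ and $X_1^\sharp$ become, respectively,

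$$\widehat Y:=\{\nu\ge0\mid\bar A'\nu=\bar c,\ \bar b'\nu=\bar\vartheta\},\qquad\widehat X:=\{x\mid\bar Ax\le-\bar b,\ \bar c'x=-\bar\vartheta\}.$$

Thus $\widehat Y$ is the dual optimal set after reversing the sign of $\bar c$, and $\widehat X$ is the primal optimal set after reversing the sign of $\bar b$. Table 1 collects the resulting formulae.

**Table 1:** Moduli of the restricted optimal value of (1)

| Perturbations | From above | From below |
|---|---|---|
| Right-hand side, measured by $\lVert\beta\rVert_*$ | $\rho(Y)$ | $\delta(Y)$ |
| Canonical | $\Phi_0(\delta(X),\rho(Y))$ | $\Phi_0(\rho(X),\delta(Y))$ |
| Full, bounded case | If $Y$ is bounded: $\Phi(\delta(X),\rho(Y))$ | If $X$ is bounded: $\Phi(\rho(X),\delta(Y))$ |
| Full, flat case | If $Y$ is unbounded and the primal is flat: $\max\{\Phi(\delta(X),\rho(Y)),\Phi(\rho(X),\sigma(\widehat Y))\}$ | If $X$ is unbounded and the dual is flat: $\max\{\Phi(\rho(X),\delta(Y)),\Phi(\sigma(\widehat X),\rho(Y))\}$ |
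| Full, remaining cases | $+\infty$ | $+\infty$ |

With the norms of [4], every solvable linear program therefore satisfies

$${\rm clm}\,\vartheta_0^R(0)=\max\Big\{\min_{\lambda\in Y}\|\lambda\|_1+\max_{x\in X}d(x,X_\infty),\ \ \max_{\lambda\in Y}d(\lambda,Y_\infty)+\min_{x\in X}\|x\|\Big\}.$$

Theorem 8 of [4] is the case $X_\infty=\{0\}$, $Y_\infty=\{0\}$.

By Subsection 2.1, each quantity in the table is obtained from finitely many distance problems in the nominal data. Their number may be exponential, in keeping with the NP-hardness result in [6, Proposition 4].

Combining the two one-sided results gives the announced characterization for the general model.

**Theorem 4** *Let $f$ be proper, convex and PLQ, with $\bar\vartheta$ finite. Under full perturbations the following are equivalent:*

*(i) $\vartheta^R$ is calm at $0$;*

*(ii) $\vartheta^R$ is continuous at $0$;*

*(iii) $X$ and $Y$ are both bounded, or the nominal problem is flat, or its dual is flat.*

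**Proof.** By Theorem 2, calmness from above and upper semicontinuity are each equivalent to the condition that $Y$ is bounded or the primal is flat. By Theorem 3, calmness from below and lower semicontinuity are each equivalent to the condition that $X$ is bounded or the dual is flat. Primal flatness implies that $X$ is bounded, and dual flatness implies that $Y$ is bounded. Hence the two conditions hold together exactly in case (iii). ■

### 5.1 Calmness moduli and marginal values

If $X$ and $Y$ are bounded, the marginal value theorem [8, 14] states that the derivative of the value of (1) in the direction $(\gamma,\beta,E)$ is

$$\inf_{x\in X}\sup_{\lambda\in Y}\{\gamma'x+\lambda'(Ex-\beta)\}. \tag{17}$$

One might expect that, whenever $\vartheta^R$ is calm, its modulus from above is the largest finite value of (17) on the unit ball. The next example shows that this is false, and that the term containing $\sigma$ in (13) is needed.

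**Example 2** Use the norms of [4] and the operator norm for $E$. Consider, in $\mathbb R$, the nominal problem

$$\text{minimize }x\quad\text{subject to}\quad x\le0,\quad-2x\le0,\quad0x\le0.$$

It is flat, with $X=\{0\}$, and

$$Y_\infty={\rm cone}\{(2,1,0)',(0,0,1)'\},\qquad Y=(0,\tfrac12,0)'+Y_\infty,\qquad\widehat Y=(1,0,0)'+Y_\infty.$$

Since $X=\{0\}$, expression (17) does not involve $E$. By Lemma 1(ii), its largest finite value on the unit ball is $\rho(Y)=\frac12$.

The $\ell_1$-distances from $\widehat Y$ to the lines spanned by $(2,1,0)'$ and $(0,0,1)'$ are $\frac12$ and $1$. So $\sigma(\widehat Y)=1$, and Theorems 1 and 2 give

$$\overline{\rm clm}\,\vartheta_0^R(0)=\tfrac12,\qquad\overline{\rm clm}\,\vartheta^R(0)=1.$$

The larger rate is attained by the constraints $x\le t$, $-2x\le0$, $-tx\le-t^2$, with $0<t<1$. This perturbation has norm $t$, and its only feasible point is $x=t$.

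Finally, the nearby problems with constraints $x\le t$, $-2x\le0$, $0x\le0$ are not flat and have unbounded dual optimal sets. By Theorem 2(iii), $\vartheta^R$ is discontinuous at each of them. Thus the calmness modulus at the nominal problem is finite although $\vartheta^R$ is not Lipschitz continuous on any neighborhood of it.
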